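# A Short Convergence Proof for the Primal–Dual Interior-Point Relaxation Method for Optimal Transport Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Zhang, Diao and Dai solve large optimal transport (OT) problems by a multiscale scheme whose inner solver is a primal–dual interior-point relaxation method (IPRM). Their main convergence result is that IPRM converges globally, satisfies an error bound of order $\sqrt\mu$, and converges quadratically at a nondegenerate solution. We give a short, self-contained proof of this result under the same hypotheses. When the Newton equation is written for the new point instead of the step, the residual cancels. The remaining identity places the Newton point within $O(\mu)$ of a nondegenerate solution. The quadratic rate follows without a limiting Jacobian, a second-order expansion at the solution, or a neighborhood induction. We also give a short proof of their support-identification theorem, and we obtain a linear rate without nondegeneracy.

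**Keywords** Optimal transport · Interior-point relaxation method · Smoothing Newton method · Error bound · Quadratic convergence

## 1 Introduction

A discrete optimal transport (OT) problem is a linear program (LP) with one variable for every source–target pair. On fine grids these variables are too numerous to store, so multiscale methods solve a sequence of closely related sparse LPs instead. This calls for an inner solver that can start from the preceding solution, which need not be interior.

Smoothing Newton methods allow such starting points. Burke and Xu [1] and Hotta and Yoshise [5] studied their global behavior. Qi, Sun and Zhou [8] obtained fast local convergence from nonsingularity of the limiting Jacobians, and Tseng [11] obtained it from local error bounds. Engelke and Kanzow [3] treated LP, and Dai et al. [2] proved polynomial complexity for a path-following variant. The interior-point relaxation method (IPRM) of Liu, Dai and Huang [6,7] uses a scaled Chen–Harker–Kanzow–Smale smoothing function, with its own rules for updating the parameters.

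Sun, Zhang, Diao and Dai [10] use a version of IPRM inside a multiscale method for OT. Their analysis culminates in global convergence with an error bound [10, Theorem 4] and local quadratic convergence [10, Theorem 5]. We treat this pair of statements as their main theorem. The only proof of it known to us is theirs. It refers to [13] for the argument that the barrier parameter $\mu$ tends to zero, and it obtains the error bound through a family of perturbed LPs. For the local rate, it shows that the Newton matrices have a nonsingular limit, bounds their inverses, expands the residual to second order, compares residual and distance in both directions, and traps the iterates in a neighborhood by induction.

This paper contributes the following.

- For the local rate, all of these steps are replaced by the identity
$$w\circ x^++z\circ s^+=(\mu+\mu^+)\mathbf 1,\qquad\text{where } z\circ w=\mu\mathbf 1,$$
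satisfied by the Newton point $(x^+,s^+)$. It shows that the new error is $O(\mu)$, while the algorithm itself keeps $\mu$ below a multiple of the squared current error.
- For global convergence, we give a complete direct argument. It uses one invariant of the iteration and no perturbed problems.
- As supplements, we prove the support-identification result [10, Theorem 2] with a slightly better threshold, and we show that the identity yields a linear rate on degenerate problems. Neither supplement is used for the main theorem.

Several ingredients are not new. The shifted pair $(z,w)$ appears in [5,6]. The identity is a rearrangement of the Newton system, which is compared with the classical interior-point system in [7, Section 3]; our contribution is the use made of it. The estimate for Step 5 in Lemma 3 and the idea of using Hoffman's bound come from [10]. The compactness argument for the line search is standard. We prove each of these ingredients below.

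Section 2 collects facts about the LP, and Section 3 describes IPRM and derives the identity. Section 4 proves the main theorem, and Section 5 concludes. The appendix contains the proofs of the two supplements.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $\operatorname{spt}(x)=\{j\mid x_j>0\}$. The product $u\circ v$, as well as quotients, minima and maxima of vectors, is taken componentwise. An index set used as a subscript selects entries of a vector or columns of a matrix. The iteration superscript $(k)$ is often omitted. Constants denoted by $C$ or implied by $O(\cdot)$ are independent of $k$ and may change from line to line.

## 2 Preliminary

Consider a connected bipartite graph with $m$ sources, $n$ targets and $N$ edges, and put $r=m+n-1$. Let $A\in\mathbb R^{r\times N}$ be its incidence matrix with the last target row deleted. Then $A$ has full row rank and is totally unimodular [9, Section 19.3]. The sparse OT problem and its dual are
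$$\min\ c^\top x\quad\text{s.t. }Ax=b,\ x\ge0,\qquad\qquad \max\ b^\top\lambda\quad\text{s.t. }A^\top\lambda+s=c,\ s\ge0 .$$
Write $\omega=(x,\lambda,s)$ and define
$$\mathcal F=\{\omega\mid Ax=b,\ A^\top\lambda+s=c\},\qquad \mathcal S=\{(x,\lambda)\mid Ax=b,\ x\ge0,\ A^\top\lambda\le c,\ c^\top x=b^\top\lambda\}.$$
A KKT triple is a point of $\mathcal F$ with $\min\{x,s\}=0$. The source rows of $A$ sum to $\mathbf 1^\top$, and $\ker A\perp\operatorname{range}A^\top$. Hence
$$\mathbf 1^\top x=\mathbf 1^\top x'\quad\text{and}\quad (x-x')^\top(s-s')=0\qquad\text{for all }\omega,\omega'\in\mathcal F.\tag{1}$$

Let $\omega^*$ be a KKT triple, and set $P=\operatorname{spt}(x^*)$ and $Q=\operatorname{spt}(s^*)$. We call $\omega^*$ *nondegenerate* if it satisfies the primal and dual constraint nondegeneracy conditions of [10]. These say that $A_P$ has rank $r$ and that $A_{Q^c}$ has independent columns. Since $P\subseteq Q^c$, they force $P=Q^c$ and make $A_P$ invertible. With $G=A_P^{-1}A_Q$, every $\omega\in\mathcal F$ then satisfies
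$$x_P=x_P^*-Gx_Q,\qquad \lambda=\lambda^*-A_P^{-\top}s_P,\qquad s_Q=s_Q^*+G^\top s_P.\tag{2}$$
Thus $\|\omega-\omega^*\|\le C\|(x_Q,s_P)\|$ on $\mathcal F$. Complementary slackness gives $(x_Q,s_P)=0$ at every KKT triple, so $\omega^*$ is the only one.

**Lemma 1** (Hoffman [4]) *If $\Pi=\{v\mid Mv\le h\}$ is nonempty, there is a constant $C$ such that $\operatorname{dist}(v,\Pi)\le C\|\max\{Mv-h,0\}\|$ for all $v$.*

*Proof* Let $\bar v$ be the projection of $v$ onto $\Pi$. By Carathéodory's theorem, $v-\bar v=M^\top\pi$ for some $\pi\ge0$ supported on independent rows that are active at $\bar v$. There are finitely many sets of rows, so $\|\pi\|\le C\|v-\bar v\|$. The claim follows from $\|v-\bar v\|^2=\pi^\top(Mv-h)$. ∎

## 3 The Primal–Dual Interior-Point Relaxation Method

### 3.1 The Residual and the Algorithm

For $\mu\ge0$ and $\rho>0$, the residual and the merit function are
$$\xi_j(\mu,\rho,\omega)=\sqrt{\Big(\frac{x_j-s_j/\rho}{2}\Big)^2+\frac\mu\rho}-\frac{x_j+s_j/\rho}{2},\qquad \phi=\tfrac12\|\xi\|^2.\tag{3}$$
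Thus $\xi_j$ is the larger root $t$ of $(x_j+t)(s_j+\rho t)=\mu$, and
$$z:=x+\xi\ge0,\qquad w:=s+\rho\xi\ge0,\qquad z\circ w=\mu\mathbf 1.\tag{4}$$
The vector $w$ is written $\rho y$ in [10]. Formula (3) and the triangle inequality in the plane give
$$\xi(0,\rho,\omega)=-\min\{x,s/\rho\},\qquad |\xi_j(\mu,\rho,\omega)-\xi_j(\nu,\rho,\omega)|\le\frac{|\sqrt\mu-\sqrt\nu|}{\sqrt\rho}.\tag{5}$$
For $\mu>0$, differentiating $z_jw_j=\mu$ gives
$$(w_j+\rho z_j)\,d\xi_j=d\mu-w_j\,dx_j-z_j\,ds_j-z_j\xi_j\,d\rho.\tag{6}$$
In particular, $\phi$ is nonincreasing in $\rho$.

We now restate [10, Algorithm 3]. The convergence theorems concern the untruncated iteration, so the stopping tolerance is zero. We take $\phi^{(0)}>0$, as is needed for the quotient $\mu^{(0)}/\phi^{(0)}$ in the first step of that algorithm.

**Algorithm 1** (IPRM)

**Step 0:** Choose $\omega^{(0)}\in\mathcal F$, $\mu^{(0)},\rho^{(0)},\theta_0>0$, $\delta,\sigma\in(0,1)$ and $\tau\in(0,\frac12)$. Choose $\gamma_0$ and $\eta$ with
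$$0<\gamma_0<(1+\theta_0)^{-2},\qquad 1<\sqrt\eta<1+\theta_0\sqrt{2\rho^{(0)}/N}.$$

**Step 1:** At the current iterate, put $\mu^+=\min\{\mu,\gamma_0\phi\}$ and $\Delta\mu=\mu^+-\mu$.

**Step 2:** Solve the Newton system
$$A\Delta x=0,\qquad A^\top\Delta\lambda+\Delta s=0,\qquad w\circ\Delta x+z\circ\Delta s=(w+\rho z)\circ\xi+\Delta\mu\,\mathbf 1.\tag{7}$$

**Step 3:** Take the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
$$\phi(\mu+\alpha\Delta\mu,\rho,\omega+\alpha\Delta\omega)\le(1-2\tau\alpha)\,\phi(\mu,\rho,\omega).\tag{8}$$

**Step 4:** Replace $(\mu,\omega)$ by $(\mu+\alpha\Delta\mu,\omega+\alpha\Delta\omega)$. Then replace $\rho$ by $\max\{\rho,\ \sigma\|s\|_\infty/\max\{\|x\|,1\}\}$.

**Step 5:** While $\mu\ge\eta\,\phi(\mu,\rho,\omega)$, replace $\mu$ by $\mu/\eta$. Take the result as the next iterate and go to Step 1.

System (7) is the Newton system of [10] with its last block multiplied by $\operatorname{diag}(w+\rho z)$.

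### 3.2 An Identity for the Newton Point

Call $(\mu,\rho,\omega)$ *admissible* if $\omega\in\mathcal F$ and $\mu,\rho,\phi>0$.

**Lemma 2**

*(i) At an admissible triple, system (7) has a unique solution. The Newton point $\omega^+=\omega+\Delta\omega$ lies in $\mathcal F$ and satisfies*
$$w\circ x^++z\circ s^+=(\mu+\mu^+)\mathbf 1.\tag{9}$$

*(ii) On a compact set of admissible triples, the step size in Step 3 has a positive lower bound.*

*Proof* (i) A solution of the homogeneous system satisfies $0=\Delta x^\top\Delta s=-\sum_j(w_j/z_j)\Delta x_j^2$. So $\Delta x$, $\Delta s$ and $\Delta\lambda$ vanish in turn, and the square system (7) is nonsingular. By (4),
$$w\circ x+z\circ s=2\mu\mathbf 1-(w+\rho z)\circ\xi .$$
Adding the last equation of (7) gives (9).

(ii) Both $\mu^+>0$ and $\omega^+$ depend continuously on the triple. All trial points therefore lie in a compact subset of $\{\mu>0,\ \rho>0\}$, where $\phi$ is smooth. By (6) and (7), the derivative of $\xi$ along $(\Delta\mu,\Delta\omega)$ is $-\xi$. Hence the left side of (8) is at most $(1-2\alpha)\phi+C\alpha^2$, and (8) holds whenever $\alpha\le2(1-\tau)(\min\phi)/C$. ∎

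When Step 5 terminates, it leaves $0<\mu<\eta\phi$, so the next iterate is admissible and the algorithm is well defined. The sequence $\{\mu^{(k)}\}$ is nonincreasing, and $\{\rho^{(k)}\}$ is nondecreasing.

### 3.3 Support Identification

The multiscale method reads the optimal support from the large entries of $z$. The following statement, proved in Appendix A, justifies this.

**Proposition 1** *Let $\omega^*$ be a nondegenerate KKT triple, and put $\kappa=\min\{N,\,1+r(N-r)\}$. Suppose that $\omega\in\mathcal F$, $\rho>0$, $\gamma_0\phi<\mu$ and*
$$\sqrt\mu\,\Big(\frac{\kappa}{\sqrt\rho}+\sqrt{\frac{2\kappa}{\gamma_0}}\Big)\le\beta:=\min\Big\{\min_{j\in P}x_j^*,\ \min_{j\in Q}s_j^*/\rho\Big\}.$$
*Then $z_j>\sqrt{\mu/\rho}$ for $j\in P$, and $z_j<\sqrt{\mu/\rho}$ for $j\in Q$.*

This contains [10, Theorem 2], where the factor in parentheses is $N/\sqrt\rho+\sqrt{2(1+4r(N-r))/\gamma_0}$.

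## 4 Convergence Analysis

We begin with the invariant of the iteration.

**Lemma 3** *Suppose that Step 5 always terminates. Then, for every $k$,*
$$\gamma_0\phi^{(k)}<\mu^{(k)}\qquad\text{or}\qquad\big(\mu^{(k)}=\mu^{(0)}\ \text{ and }\ \phi^{(k)}\le\phi^{(0)}\big).\tag{10}$$
*Moreover, $\{x^{(k)}\}$ and $\{s^{(k)}/\rho^{(k)}\}$ are bounded.*

*Proof* We use induction, the case $k=0$ being trivial. Suppose first that Step 5 of iteration $k$ makes no reduction. Since raising $\rho$ does not raise $\phi$,
$$\phi^{(k+1)}\le(1-2\tau\alpha^{(k)})\,\phi^{(k)}.\tag{11}$$
If $\mu^{(k+1)}=\mu^{(k)}$, either alternative in (10) is inherited. Otherwise $\mu^{(k+1)}\ge\mu^+=\gamma_0\phi^{(k)}>\gamma_0\phi^{(k+1)}$.

Suppose next that Step 5 makes a reduction and ends at $(\mu,\rho,\omega)$. The preceding value $\eta\mu$ passed the loop test, which means $\|\xi(\eta\mu,\rho,\omega)\|\le\sqrt{2\mu}$. By (5) and Step 0,
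$$\|\xi(\mu,\rho,\omega)\|\le\sqrt{2\mu}+(\sqrt\eta-1)\sqrt{N\mu/\rho^{(0)}}<(1+\theta_0)\sqrt{2\mu}<\sqrt{2\mu/\gamma_0}.$$
This is the first alternative in (10).

By (10), $\xi^{(k)}$ is bounded. The entries of $x^{(k)}\ge-\xi^{(k)}$ are thus bounded below, and their sum is fixed by (1). So $x^{(k)}$ is bounded, and Step 4 then bounds $s^{(k)}/\rho^{(k)}$. ∎

The next two theorems are Theorems 4 and 5 of [10]. Boundedness of $\{\rho^{(k)}\}$ is the standing assumption for both in [10, Section 5].

**Theorem 1** *Let $\{\rho^{(k)}\}$ be bounded.*

*(i) If the loop in Step 5 runs forever, the current $\omega$ is a KKT triple.*

*(ii) If the loop always terminates, then $\mu^{(k)}\to0$, $\phi^{(k)}\to0$, and $\{\omega^{(k)}\}$ is a bounded sequence whose cluster points are KKT triples. For all sufficiently large $k$,*
$$\gamma_0\phi^{(k)}<\mu^{(k)}<\eta\phi^{(k)}\qquad\text{and}\qquad\operatorname{dist}\big((x^{(k)},\lambda^{(k)}),\mathcal S\big)\le C\sqrt{\mu^{(k)}}.\tag{12}$$

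*Proof* (i) Along the loop, $\phi\le\mu/\eta\to0$. Hence $\min\{x,s/\rho\}=0$ by (5).

(ii) Lemma 3 and the full row rank of $A$ show that $\{\omega^{(k)}\}$ is bounded. Suppose that $\mu^{(k)}\downarrow\bar\mu>0$. Then Step 5 makes only finitely many reductions, and $\phi^{(k)}>\bar\mu/\eta$ for $k\ge1$. The iterates lie in a compact set of admissible triples, so Lemma 2(ii) and (11) give $\phi^{(k)}\to0$, a contradiction.

Thus $\mu^{(k)}\to0$, which rules out the second alternative in (10) for large $k$. Together with the exit test of Step 5, this proves the first part of (12) and $\phi^{(k)}\to0$. By (5),
$$\|\min\{x,s/\rho\}\|\le\|\xi\|+\sqrt{N\mu/\rho^{(0)}}=O(\sqrt\mu).\tag{13}$$
Every cluster point is therefore a KKT triple, and $\mathcal S\ne\emptyset$. Estimate (13) also shows that the negative parts of $x$ and of $s=c-A^\top\lambda$ are $O(\sqrt\mu)$, as is the gap
$$c^\top x-b^\top\lambda=x^\top s=\rho\,\min\{x,s/\rho\}^\top\max\{x,s/\rho\}.$$
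Since $Ax=b$, Lemma 1 applied to $\mathcal S$ completes the proof. ∎

**Theorem 2** *Let $\{\rho^{(k)}\}$ be bounded, and let $(0,\omega^*)$ be a cluster point of $\{(\mu^{(k)},\omega^{(k)})\}$ with $\omega^*$ nondegenerate. Then the whole sequence converges to $(0,\omega^*)$ quadratically. More precisely, for all large $k$ we have $\alpha^{(k)}=1$,*
$$\mu^{(k+1)}+\|\omega^{(k+1)}-\omega^*\|\le C\mu^{(k)}\qquad\text{and}\qquad\mu^{(k)}\le C\|\omega^{(k)}-\omega^*\|^2.\tag{14}$$

*Proof* Since $\omega^*$ is the only KKT triple, Theorem 1 gives $\omega^{(k)}\to\omega^*$, $z^{(k)}\to x^*$ and $w^{(k)}\to s^*$. So $z_P$ and $w_Q$ stay away from zero, and $z\circ w=\mu\mathbf 1$ makes $z_Q$ and $w_P$ of order $\mu$. Solve (9) for the entries that vanish at $\omega^*$:
$$x_j^+=\frac{\mu+\mu^+-z_js_j^+}{w_j}\quad(j\in Q),\qquad s_j^+=\frac{\mu+\mu^+-w_jx_j^+}{z_j}\quad(j\in P).$$
By (2) and $0<\mu^+\le\mu$,
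$$\|\omega^+-\omega^*\|\le C\|(x_Q^+,s_P^+)\|\le C\mu\,\big(1+\|\omega^+-\omega^*\|\big).$$
As $\mu\to0$, the last term can be absorbed on the left, giving
$$\|\omega^+-\omega^*\|\le C\mu.\tag{15}$$

Let $\rho^*=\lim\rho^{(k)}$. The radicands in (3) are positive at $(0,\rho^*,\omega^*)$, so $\xi$ is Lipschitz near this point. Also $\xi(0,\rho,\omega^*)=0$ for every $\rho$. Hence, near this point,
$$\phi(\nu,\rho,\omega')\le C\big(\nu^2+\|\omega'-\omega^*\|^2\big).\tag{16}$$

At the Newton point, (15), (16) and $\mu<\eta\phi$ give $\phi(\mu^+,\rho,\omega^+)\le C\mu^2\le C\eta\mu\phi$. For large $k$ this is at most $(1-2\tau)\phi$, so the full step is accepted. The first inequality in (14) now follows from (15) and $\mu^{(k+1)}\le\mu^{(k)}$.

At the current point, (16) gives $\mu<\eta\phi\le C(\mu^2+\|\omega-\omega^*\|^2)$. Absorbing $C\mu^2$ on the left gives the second inequality. ∎

This completes the proof of the main theorem.

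*Remark 1* In Theorem 2, boundedness of $\{\rho^{(k)}\}$ is automatic. Let $(0,\omega^*)$ be a cluster point with $\omega^*$ a nondegenerate KKT triple. Then $\mu^{(k)}\to0$, so (13) holds by Lemma 3 and (5). Suppose that $\rho^{(k)}\to\infty$. Whenever $\rho$ has just increased, $\|s/\rho\|_\infty\ge1/\sigma$. Along these iterations, $(x,s/\rho)$ has a cluster point $(\hat x,\hat t)$ with $A\hat x=b$, $\min\{\hat x,\hat t\}=0$ and $0\ne\hat t=A^\top\pi$ for some $\pi$. Then $\hat t^\top x^*=\pi^\top b=\hat t^\top\hat x=0$. Hence $A_P^\top\pi=\hat t_P=0$, so $\pi=0$, a contradiction.

Identity (9) also gives a rate when the problem is degenerate. The proof is in Appendix B.

**Proposition 2** *In the setting of Theorem 1(ii), the step sizes have a positive lower bound, and $\mu^{(k)}\le C\vartheta^k$ for some $\vartheta\in(0,1)$. Consequently, the distance in (12) tends to zero R-linearly.*

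## 5 Conclusion

The convergence theory of IPRM for OT rests on two facts. The parameter updates keep $\mu$ comparable to the squared residual, and the Newton point satisfies an equation whose right side has order $\mu$. The first fact gives the error bound, and the two together give the quadratic rate. The proofs of Theorems 1 and 2 use the transport structure only through the full row rank of $A$ and the constancy of $\mathbf 1^\top x$ on $\mathcal F$.

## Appendix: Proofs

**A. Proof of Proposition 1:** Put $u=(x_Q,s_P/\rho)$ and $v=(s_Q/\rho,x_P)$. Then (2) takes the classical skew-symmetric form
$$v=v^*+Ku,\qquad K=\begin{pmatrix}0&G^\top\\-G&0\end{pmatrix},\qquad v^*=(s_Q^*/\rho,x_P^*)\ge\beta\mathbf 1.$$
By Cramer's rule and total unimodularity, the entries of $G$ lie in $\{0,\pm1\}$. So each row of $K-I$ has at most $\kappa$ nonzero entries, all equal to $\pm1$.

Let $h=\min\{u,v\}$ and $a=v^*+(K-I)h$. By (5), each entry of $h$ differs from the corresponding entry of $-\xi$ by at most $\sqrt{\mu/\rho}$. Since $\|\xi\|<\sqrt{2\mu/\gamma_0}$,
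$$a_j\ge\beta-\sqrt\kappa\,\|\xi\|-\kappa\sqrt{\mu/\rho}>0\qquad\text{for all }j.$$
The nonnegative vectors $g=u-h$ and $v-h=a+Kg$ are complementary, so $0=g^\top(a+Kg)=g^\top a$. Therefore $g=0$ and $v-u=a>0$.

This says that $z_j-w_j/\rho=x_j-s_j/\rho$ is positive on $P$ and negative on $Q$. The claim follows from $z_j\,(w_j/\rho)=\mu/\rho$. ∎

**B. Proof of Proposition 2:** We use the scaled orthogonality argument familiar from interior-point methods [12]. For related uses of error bounds in smoothing methods, see [11].

At iteration $k$, put $B=\{j\mid x_j\ge s_j/\rho\}$ and
$$\mathcal L_B=\{\bar\omega\in\mathcal F\mid \bar x_{B^c}=0,\ \bar s_B=0\}.$$
By (13), $\omega$ satisfies the equations of $\mathcal L_B$ up to $O(\sqrt\mu)$. For large $k$, the set $B$ is one of finitely many sets that occur infinitely often, so $\mathcal L_B$ contains a cluster point of the iterates. Lemma 1 then gives $\bar\omega\in\mathcal L_B$ with $\|\bar\omega-\omega\|=O(\sqrt\mu)$.

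We have $z_j\ge\sqrt{\mu/\rho}$ on $B$, $w_j\ge\sqrt{\rho\mu}$ off $B$, and $\|\xi\|=O(\sqrt\mu)$. Hence $\bar x/z$ and $\bar s/w$ are bounded. Dividing (9) by $\mu$ gives
$$\frac{x^+-\bar x}{z}+\frac{s^+-\bar s}{w}=\Big(1+\frac{\mu^+}{\mu}\Big)\mathbf 1-\frac{\bar x}{z}-\frac{\bar s}{w}=O(1).$$
The two terms on the left are orthogonal by (1) and (4), so each is bounded. Thus $p=x^+/z-\mathbf 1$ and $q=s^+/w-\mathbf 1$ are bounded, and (9) reads $p+q=(\Delta\mu/\mu)\mathbf 1$.

Write $(\mu_\alpha,\omega_\alpha)$ for the trial point with step size $\alpha$. There is $\alpha_0\in(0,\frac12]$, independent of $k$, such that for $0<\alpha\le\alpha_0$ the vectors
$$x_\alpha+(1-\alpha)\xi=z\circ(\mathbf 1+\alpha p),\qquad s_\alpha+\rho(1-\alpha)\xi=w\circ(\mathbf 1+\alpha q)$$
are positive. The product of their $j$-th entries is $\nu_j=\mu_\alpha+\alpha^2\mu p_jq_j$, so $(1-\alpha)\xi_j=\xi_j(\nu_j,\rho,\omega_\alpha)$. Using (5), $\mu_\alpha\ge\mu/2$ and $\mu<\eta\phi$, we obtain
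$$\|\xi(\mu_\alpha,\rho,\omega_\alpha)\|\le(1-\alpha)\|\xi\|+C\alpha^2\sqrt\mu\le(1-\alpha+C\alpha^2)\|\xi\|.$$
So (8) holds for all $\alpha$ below a fixed positive number, and $\bar\alpha:=\inf_k\alpha^{(k)}>0$.

Choose an integer $L$ with $(1-2\tau\bar\alpha)^L\le\gamma_0/\eta^2$, and let $k$ be large. If Step 5 makes a reduction in one of the next $L$ iterations, then $\mu^{(k+L)}\le\mu^{(k)}/\eta$. If it does not, (11) and (12) give
$$\mu^{(k+L)}<\eta\phi^{(k+L)}\le\gamma_0\phi^{(k)}/\eta<\mu^{(k)}/\eta.$$
The assertion follows with $\vartheta=\eta^{-1/L}$. ∎
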